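\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\hR}{\widehat{\mathbb{R}}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\mA}{\mathbf A}
\newcommand{\mB}{\mathbf B}
\newcommand{\tA}{\widetilde{\mathbf A}}
\newcommand{\tB}{\widetilde{\mathbf B}}
\newcommand{\mI}{\mathbf I}
\newcommand{\mW}{\mathbf W}

\title{An Inverse Problem for Girko's Block-Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Let $\mA$ and $\mB$ be fixed Hermitian matrices and $\mW_k$ a Wigner
matrix. We prove that if $\mB$ is invertible, then the limiting
spectral distribution of $\mI_k\otimes\mA+\mW_k\otimes\mB$
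determines the spectral measure of $(\mA+t\mB)\oplus(\mA-t\mB)$ for
every real $t$. This can fail when $\mB$ is singular and indefinite.
Among pairs with $\mB$ positive definite, the semicircle law may be
replaced by any law of compact, infinite support whose Cauchy
transform is algebraic. We also prove the converse of Girko's SS-Law.
\end{abstract}
\maketitle

\section{Introduction and main results}

Girko's block-matrix is
$\bB_{n,k}=\mI_k\otimes\mA+\mW_k\otimes\mB$, where $\mA$ and $\mB$
are Hermitian of order $n$ and $\mW_k$ is a Hermitian random matrix
of order $k$. Girko \cite{Girko} described its limiting spectrum for
positive definite $\mB$ and a matrix $\mW_k$ of random signs. Oraby
\cite{Oraby} expressed the limit as an average of the spectra of the
matrices $\mA+t\mB$. If $\mA$ and $\mB$ commute and $\mW_k$ is a
Wigner matrix, this average is a finite mixture of semicircle laws,
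a fact known as the SS-Law.

We ask how much is lost in the averaging. The eigenvalues of
$\mA+t\mB$ trace a plane curve of degree $n$, and the limit is a
single measure on the line. Can the curve be recovered from the
measure? We show that the answer depends on the inertia of $\mB$.

Write $\mu_{\mA}$ for the uniform probability measure on the
eigenvalues of $\mA$, counted with multiplicity, and
$G_\mu(z)=\int(z-x)^{-1}\mu(dx)$ for the Cauchy transform of $\mu$.
Let $\gamma_{\alpha,\beta^2}$ be the semicircle law with mean
$\alpha$ and variance $\beta^2$, with
$\gamma_{\alpha,0}=\delta_\alpha$ and $\gamma=\gamma_{0,1}$. A
\emph{pair} $(\mA,\mB)$ consists of two non-random Hermitian matrices
of the same finite order. Two pairs that we compare may have
different orders.

Suppose that $\mu_{\mW_k}$ converges weakly, almost surely, to a
compactly supported probability measure $\omega$. Diagonalizing
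$\mW_k$ shows that $\mu_{\bB_{n,k}}$ then converges, as $k\to\infty$,
to the measure found in \cite{Oraby},
\begin{equation}\label{nu}
\nu^\omega_{\mA,\mB}=\int_\R\mu_{\mA+t\mB}\;\omega(dt).
\end{equation}
For Wigner matrices $\omega=\gamma$, and we write $\nu_{\mA,\mB}$.
Since $\gamma$ is symmetric, two pairs have the same limit whenever
\begin{equation}\label{sym}
\mu_{\mA+t\mB}+\mu_{\mA-t\mB}=\mu_{\tA+t\tB}+\mu_{\tA-t\tB}
\qquad\text{for all }t\in\R .
\end{equation}
The first theorem gives conditions under which there is no other
coincidence.

\begin{thm}\label{main}
Let $(\mA,\mB)$ and $(\tA,\tB)$ be pairs that satisfy one of the
following hypotheses:
\begin{enumerate}
\item $\mB$ is invertible;
\item $\mB$ and $\tB$ are both positive semidefinite.
\end{enumerate}
Then $\nu_{\mA,\mB}=\nu_{\tA,\tB}$ if and only if \eqref{sym} holds.
Under \textup{(ii)}, this happens if and only if
$\mu_{\mA+t\mB}=\mu_{\tA+t\tB}$ for all real $t$.
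\end{thm}

Hypothesis (i) puts no condition on the second pair. For singular
indefinite $\mB$ the conclusion can fail, and a positive proportion
of the $n(n+3)/2$ parameters of the curve can be invisible.

\begin{thm}\label{counter}
For every even $m\geq8$ there is a family of real symmetric pairs of
order $6m$, indexed by an open ball of dimension $\binom{m-6}{2}$,
such that all its members have the same measure $\nu_{\mA,\mB}$ and
no two of them satisfy \eqref{sym}. In each pair, $\mB$ has $m$
positive, $m$ negative and $4m$ zero eigenvalues.
\end{thm}

Under Girko's assumption that $\mB$ is positive definite, uniqueness
extends far beyond the semicircle law.

\begin{thm}\label{alg}
Let $\omega$ be a compactly supported probability measure on $\R$
whose Cauchy transform is an algebraic function. The following are
equivalent:
\begin{enumerate}
\item the support of $\omega$ is infinite;
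\item any two pairs with $\mB,\tB$ positive definite and
$\nu^\omega_{\mA,\mB}=\nu^\omega_{\tA,\tB}$ satisfy
$\mu_{\mA+t\mB}=\mu_{\tA+t\tB}$ for all real $t$.
\end{enumerate}
\end{thm}

\begin{rem}
No genericity is assumed in Theorems \ref{main} and \ref{alg}. If
just one eigenvalue of $\mA+t\mB$ contributes to an edge of
\eqref{nu}, it can be read off from the mass near that edge. The
difficulty is that many eigenvalues may contribute to every edge,
and this is what happens in Theorem \ref{counter}.
\end{rem}

To our knowledge, this inverse problem has not been studied before.
The closest work on random matrices is that of Hayase \cite{Hayase},
who proved identifiability for the compound Wishart and
signal-plus-noise models. There one recovers the spectrum of a single
matrix, or its singular values and a noise level. Here the unknown
depends on the relative position of two matrices that need not
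commute. Kargin \cite{Kargin} has exhibited coincidences of scalar
laws for a different model, built from two free semicircular
variables.

For periodic operators, Korotyaev and Kutsenko \cite{KK} proved Borg
type uniqueness theorems for block Jacobi matrices. Gieseker,
Kn\"orrer and Trubowitz \cite{GKT} recovered the Bloch variety from
the density of states for generic discrete Schr\"odinger operators in
two dimensions. The idea of using the monodromy of a density of
states for this purpose goes back to their work. In our setting, the
reality of the spectrum of $\mA+t\mB$ takes the place of genericity.

The next three sections contain the proofs. In Section \ref{appl} we
show that the SS-Law holds only for commuting blocks, and we treat
block Jacobi matrices.

\section{Proof of Theorem \ref{main}}

Let $\K$ be the field of germs of algebraic functions of $x$ as
$x\to+\infty$ along the real axis. It is an algebraic closure of
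$\C(x)$. A finite extension $E\subset\K$ of $\C(x)$ is the field of
meromorphic functions on a compact Riemann surface $R_E$, and it is
closed under differentiation in $x$. Put $\hR=\R\cup\{\infty\}$.

We use two classical facts. The first is Rellich's theorem
\cite[Ch.~II, \S6]{Kato}: the eigenvalues of $\mA+t\mB$ can be
labelled so that they are holomorphic in $t$ near $\R$ and real on
$\R$. The second comes from Kummer theory: if nonzero elements of a
field $L\supset\C$ lie in distinct classes modulo squares, then their
square roots are linearly independent over $L$.

Put $p(x,t)=\det(x\mI_n-\mA-t\mB)$. A \emph{branch} of $(\mA,\mB)$ is
an element $g\in\K$ with $p(x,g(x))=0$. The conjugates of $g$ over
$\C(x)$ are branches of the same pair, and $-g$ is a branch of
$(\mA,-\mB)$.

\begin{lem}\label{branch}
Let $(\mA,\mB)$ be a pair of order $n$, and let
$\beta_1,\dots,\beta_r$ be the nonzero eigenvalues of $\mB$.
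\begin{enumerate}
\item We have $p(x,t)=c(x)\prod_{j=1}^r(t-g_j(x))$, where $c$ is a
polynomial of degree $n-r$, and $g_j=x/\beta_j+O(1)$ is a convergent
Laurent series in $1/x$ with real coefficients.
\item Each branch $g$, as a function on $R_{\C(x,g)}$, is unramified
over $\hR$. In particular, $g^2-4$ is not a square in $\C(x,g)$.
\item Suppose that $\mB\geq0$ and that $E$ contains a branch $g$. On
$R_E$, the functions $x$ and $g$ have the same preimage of the upper
half-plane, of the lower half-plane and of $\hR$. They have the same
local degree at each point over $\hR$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) In an eigenbasis of $\mB$ we see that $p$ has degree $r$ in $t$.
Its leading coefficient is a nonzero multiple of the characteristic
polynomial of the compression of $\mA$ to $\ker\mB$. Rellich's
theorem for $\mB+t^{-1}\mA$ gives
$p=\prod_{j=1}^n(x-\lambda_j(t))$ for large $|t|$. Here the
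$\lambda_j$ are real Laurent series in $1/t$, and
$\lambda_j=\beta_jt+O(1)$ for $j\leq r$. The inverse functions of
$\lambda_1,\dots,\lambda_r$ supply all $r$ roots of $p(x,\cdot)$,
with multiplicity.

(ii) Near every $t_0\in\hR$, all roots of $p(\cdot,t)$ are
single-valued meromorphic functions of $t$. Hence $\C(x,g)/\C(g)$ is
unramified over $t_0$, and the zeros of $g^2-4$ are simple.

(iii) Discard the finitely many points of $R_E$ where $x$ or $g$ is
infinite or $x$ is an eigenvalue of $\mA$. At any other point there
is a unit vector $v$ with $(\mA+g\mB)v=xv$ and $\mB v\neq0$. Thus
$\Im x=\langle\mB v,v\rangle\,\Im g$ with $\langle\mB v,v\rangle>0$.
This proves the first assertion away from the discarded points, and
the open mapping theorem extends it to them. At a point over $\hR$,
the local degree is the number of sectors that are mapped into the
upper half-plane.
\end{proof}

Since $G_{\mu_{\mA+t\mB}}(x)=\frac1n\partial_x\log p(x,t)$,
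integration in $t$ gives, for large $x$,
\begin{equation}\label{cauchy}
G_{\nu^\omega_{\mA,\mB}}(x)=\frac{c'(x)}{n\,c(x)}
+\frac1n\sum_{j=1}^r g_j'(x)\,G_\omega(g_j(x)).
\end{equation}

Call a branch \emph{integral} if it is integral over $\C[x]$, so that
it is finite wherever $x$ is. If $\mB$ is invertible, then $c$ is
constant and all branches are integral. For any branch $g$ put
$$\eta_g=g'\sqrt{g^2-4},$$
where the square root is asymptotic to $g$ at $+\infty$. Note that
$\eta_{-g}=\eta_g$. The main step is the next lemma.

\begin{lem}\label{indep}
Take finitely many branches, possibly of different pairs, whose
squares are distinct. Suppose that either
\begin{enumerate}
\item all of them are integral, or
\item all of them belong to pairs with $\mB\geq0$.
\end{enumerate}
Then the corresponding functions $\eta_g$ are linearly independent
over $\C$.
\end{lem}

\begin{proof}
We begin with case (i), and argue by contradiction.

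\emph{Step 1: reduction to one square class.}
Call a finite set $S=-S$ of integral branches \emph{dependent} if the
$\eta_g$, taken once for each couple $\pm g$ in $S$, are linearly
dependent. Consider the dependent sets $S$ for which there is a field
$Z\supset\C(x)$ such that
\begin{equation}\label{Z}
Z\subset\C(x,g)\ \text{ for all }g\in S,\qquad
S\text{ is closed under conjugation over }Z.
\end{equation}
If the lemma fails, such a set exists: adjoin conjugates and
negatives, and take $Z=\C(x)$. Choose one of least cardinality. The
field $L=\C(x,S)$ is Galois over $Z$.

Partition $S$ according to the class of $g^2-4$ modulo squares in
$L$. A linear relation among the $\eta_g$ splits along this
partition, so some part $S_1$ is dependent. The group
$\mathrm{Gal}(L/Z)$ permutes the parts. Let $Z_1$ be the fixed field
of the stabilizer of $S_1$. An automorphism that fixes some
$g\in S_1$ stabilizes $S_1$, so $Z_1\subset Z(g)=\C(x,g)$. Thus $S_1$
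and $Z_1$ satisfy \eqref{Z}, and $S_1=S$ by minimality. Therefore
\begin{equation}\label{parity}
\text{at each point of $R_L$, the orders of all $g^2-4$, $g\in S$,
have the same parity.}
\end{equation}

Let $d=[L:\C(x)]$. By Lemma \ref{branch}(i), applied to conjugates,
every $g\in S$ expands at every pole of $x$ as a real Laurent series
$x/\beta+O(1)$. Hence $x$ has $d$ simple poles on $R_L$. By
integrality, each $g\in S$ has exactly these $d$ simple poles.
Consequently $g^2-4$ has $2d$ zeros, counted with multiplicity.

\emph{Step 2: descending from a pole.}
Fix $h\in S$ and a pole $P$ of $x$. Lift the ray $[2,\infty)$ to a
continuous path $s\mapsto Q_s$ in $R_L$ such that $h(Q_s)=s$ and
$Q_s\to P$ as $s\to\infty$. For large $s$ all the values $g(Q_s)$ are
real. Let $S_+$ be the set of $g\in S$ with $g(Q_s)\to+\infty$. Then
$h\in S_+$ and $S=S_+\sqcup(-S_+)$.

Call $s\geq2$ \emph{good} if, for every $s'>s$, every $g\in S_+$ has
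nonzero differential at $Q_{s'}$ and takes there a real value greater
than $2$. All large $s$ are good, and there is a least good value
$s_0$. Put $Q=Q_{s_0}$. For $g\in S_+$, the function $g(Q_s)$ has
nonzero derivative on $(s_0,\infty)$ and tends to $+\infty$. Hence
\begin{equation}\label{mono}
2\leq g(Q)<g(Q_s)\qquad(s>s_0,\ g\in S_+).
\end{equation}

We claim that every $g\in S_+$ has nonzero differential at $Q$ too.
The stabilizer of $Q$ in $\mathrm{Gal}(L/Z)$ is cyclic. Let $\sigma$
be a generator and $e$ its order. Choose a local coordinate $w$
centered at $Q$ with $w\circ\sigma=\zeta w$, where $\zeta$ is a
primitive $e$-th root of unity. For $g\in S_+$ write
$$g=g(Q)+aw^l+\cdots,\qquad
g\circ\sigma=g(Q)+a\zeta^lw^l+\cdots,\qquad a\neq0.$$
The function $g\circ\sigma$ belongs to $S$. Its value at $Q$ is
positive, so it belongs to $S_+$. By \eqref{mono}, the quotient
$(g\circ\sigma-g(Q))/(g-g(Q))$ is positive along the path. Its limit
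at $Q$ is $\zeta^l$, and so $e$ divides $l$.

On the other hand, $g(Q)$ is real. By Lemma \ref{branch}(ii), $l$ is
the ramification index of $R_L\to R_{\C(x,g)}$ at $Q$. Since
$Z\subset\C(x,g)$, this index is the order of the subgroup of
$\langle\sigma\rangle$ that fixes $g$. Hence $l=e$ and $\sigma$ fixes
$g$. This holds for every $g\in S_+$, so $\sigma$ is the identity and
$l=e=1$. The claim follows.

Near $Q$, each $g\in S_+$ is therefore a power series in $h-s_0$ with
nonzero linear term. Its coefficients are real because $g(Q_s)$ is
real for $s>s_0$. If all the values $g(Q)$ exceeded $2$, then some
number less than $s_0$ would be good. So some $g^2-4$ has a simple
zero at $Q$. By \eqref{parity}, all the functions $g^2-4$ vanish at
$Q$. In particular $s_0=2$.

\emph{Step 3: counting zeros.}
We have shown that the whole path avoids the critical points of $h$.
It is therefore determined by its endpoint, and the $d$ poles give
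$d$ distinct endpoints, at which $h=2$. Replacing $h$ by $-h$ gives
$d$ further points, at which $h=-2$. Every $g^2-4$ vanishes at these
$2d$ points, which exhaust its zeros. So all these functions have the
same divisor, and
$$g^2-4=C_g\,u,\qquad u=h^2-4,$$
with nonzero constants $C_g$ that are distinct for distinct couples
$\pm g$. Since $2gg'=C_gu'$, the function $\eta_g$ is a nonzero
constant multiple of
\begin{equation}\label{last}
u'\sqrt u\,(4+C_gu)^{-1/2}.
\end{equation}
The elements $4+C_gu$ lie in distinct square classes of $\C(u)$. Thus
the functions \eqref{last} are linearly independent, which
contradicts the choice of $S$.

We turn to case (ii). Let $L$ be generated over $\C(x)$ by the given
branches. It suffices to show that two of them, $g$ and $h$, coincide
if $(g^2-4)/(h^2-4)$ is a square in $L$. By Lemma
\ref{branch}(ii) and (iii), $L$ is a compositum of extensions of
$\C(x)$ unramified over $\hR$, so it is itself unramified over $\hR$.
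Hence $x^{-1}(\hR)\subset R_L$ is a disjoint union of circles. By
Lemma \ref{branch}(iii), each of $x$, $g$ and $h$ maps each circle
onto $\hR$ as a covering, and they induce the same orientation on it.

The zeros of $g^2-4$ and $h^2-4$ lie on these circles and are simple,
and the poles have even order. The two functions therefore have the
same zeros. Start on a circle at a pole of $x$, where $g=h=\infty$,
and follow the orientation. Each of $g$ and $h$ meets the set
$\{-2,2\}$ in the order $-2,2,-2,2,\dots$. So $g=h$ at every common
zero, and
$$\frac{g-2}{g+2}\cdot\frac{h+2}{h-2}$$
has neither zeros nor poles. It equals $1$ at the poles of $x$, and
hence $g=h$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
We have already noted that \eqref{sym} is sufficient. Since
$G_\gamma(z)=\frac12(z-\sqrt{z^2-4})$, formula \eqref{cauchy} becomes
\begin{equation}\label{split}
G_{\nu_{\mA,\mB}}=T-\frac1{2n}\sum_{j=1}^r\eta_{g_j},\qquad
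T=\frac{c'}{nc}+\frac1{4n}\Big(\sum_{j=1}^rg_j^2\Big)'\in\C(x).
\end{equation}
Averaging over conjugates is a linear projection of $\K$ onto
$\C(x)$. By Lemma \ref{branch}(ii), $\eta_g$ is conjugate to
$-\eta_g$, so its average is zero. Hence $\nu_{\mA,\mB}$ determines
$T$ and $\frac1n\sum_j\eta_{g_j}$ separately. The derivative of a
Laurent series has no term in $1/x$, so
\begin{equation}\label{rank}
\text{the coefficient of $1/x$ in the expansion of $T$ at infinity is }
1-\frac rn .
\end{equation}

Now suppose that $\nu_{\mA,\mB}=\nu_{\tA,\tB}$. If $\mB$ is
invertible, then so is $\tB$, by \eqref{rank}. Under either
hypothesis, then, Lemma \ref{indep} applies to the branches of the
two pairs together. It shows that the weighted set
$\frac1n\sum_j\delta_{g_j^2}$ is the same for both pairs. By
\eqref{split}, so is $c'/(nc)$. The Cauchy transform of
$\mu_{\mA+t\mB}+\mu_{\mA-t\mB}$ is
$$\frac1n\,\partial_x\log\big(p(x,t)p(x,-t)\big)
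=\frac{2c'}{nc}+\frac1n\sum_{j=1}^r\frac{(g_j^2)'}{g_j^2-t^2},$$
and \eqref{sym} follows. Under (ii), all branches are positive for
large $x$, so they are determined by their squares. In that case
$\frac1n\partial_x\log p(x,t)$ itself is the same for both pairs.
\end{proof}

\begin{rem}
By \eqref{rank}, the measure $\nu_{\mA,\mB}$ determines
$\frac1n\operatorname{rank}\mB$ for every pair. We do not know
whether Theorem \ref{main} holds when $\mB$ is singular and
semidefinite while $\tB$ is indefinite.
\end{rem}

\section{Proof of Theorem \ref{counter}}

It is enough to construct characteristic polynomials, thanks to the
theorem of Helton and Vinnikov.

\begin{lem}[\cite{HV}; see also \cite{LPR}]\label{lax}
Let $p\in\R[x,t]$ have total degree $n$, and let the coefficient of
$x^n$ be $1$. If $p(\cdot,t)$ has only real zeros for every real $t$,
then $p(x,t)=\det(x\mI_n-\mA-t\mB)$ for some real symmetric $\mA$ and
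$\mB$ of order $n$.
\end{lem}

We shall build $p$ from an auxiliary polynomial $F$, in such a way
that $\nu_{\mA,\mB}$ depends only on $F$ modulo the square of a fixed
quartic.

\begin{proof}[\textbf{Proof of Theorem \ref{counter}}]
Put
$$a(x)=x^3-4x,\qquad b(x)=x^4-3x^2+1,\qquad
q(x,\rho)=\rho^2+2a(x)\rho+b(x).$$
The polynomial $b$ is positive at the zeros $-2,0,2$ of $a$ and
negative at $\pm1$. We can therefore fix $0<\delta<\frac12$ such that
every continuous real function $\rho$ with
$|\rho(x)|\leq\delta\sqrt{1+x^2}$ has the following two properties.
First, $q(x,\rho(x))<0$ at $x=\pm1$. Second, $a+\rho$ has a zero
within $\frac1{10}$ of each of $-2,0,2$, and $q(x,\rho(x))>0$ at
these three zeros.

Choose $0<\delta_1<\dots<\delta_{m/2}<\delta$, and set
$$F(x,\rho)=\prod_{i=1}^{m/2}\big(\rho^2-\delta_i^2(1+x^2)\big)
+q(x,\rho)^2H(x,\rho),$$
where $H$ is a real polynomial of total degree at most $m-8$. Such
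polynomials form a space of dimension $\binom{m-6}2$. The polynomial
$F$ has total degree $m$ and is monic of degree $m$ in $\rho$. As
$H\to0$, the coefficients of
$$v\mapsto(1+x^2)^{-m/2}F\big(x,v\sqrt{1+x^2}\big)$$
tend to those of $\prod_i(v^2-\delta_i^2)$, uniformly in $x\in\R$.
So for $H$ in a small ball about $0$, the roots
$\rho_1(x)<\dots<\rho_m(x)$ of $F(x,\cdot)$ are real, simple and
analytic in $x\in\R$, and $|\rho_j(x)|\leq\delta\sqrt{1+x^2}$. Define
$$\xi_j=a+\rho_j,\qquad
f_j(x,t)=\xi_j^2-\frac{t^2}4\,q(x,\rho_j),\qquad
p_H(x,t)=\prod_{j=1}^mf_j(x,t).$$

This product is symmetric in the $\rho_j$ and has total degree $6m$
in $x,t,\rho_1,\dots,\rho_m$. The $i$-th elementary symmetric
function of the $\rho_j$ is a polynomial in $x$ of degree at most
$i$. Hence $p_H$ is a real polynomial of total degree at most $6m$.
The coefficient of $x^{6m}$ is $1$, because $p_H(x,0)\sim x^{6m}$.

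For real $t\neq0$, the function $f_j(\cdot,t)$ is positive at $\pm1$
and near $\pm\infty$, and negative at the three zeros of $\xi_j$
found above. So it has at least six real zeros. The $f_j$ are
analytic, so $p_H(\cdot,t)$ has $6m$ real zeros counted with
multiplicity. The case $t=0$ follows by continuity. By Lemma
\ref{lax}, $p_H$ is the polynomial of a real symmetric pair
$(\mA_H,\mB_H)$ of order $6m$.

Next we compute the logarithmic potential of
$\nu_H=\nu_{\mA_H,\mB_H}$. Let $x$ be large and positive, and put
$y=\sqrt{a^2-b}$. Then $y>0$ and $\xi_j>0$. Also
$\xi_j^2-y^2=q(x,\rho_j)$, which is positive because
$\delta<\frac12$. With $v_j=(\xi_j-y)/(\xi_j+y)$ we have
$$f_j(x,2\cos\theta)=\xi_j^2\sin^2\theta+y^2\cos^2\theta
=\Big(\frac{\xi_j+y}2\Big)^2\,\big|1-v_je^{2i\theta}\big|^2 .$$
Under $t=2\cos\theta$, the measure $\gamma$ becomes
$\pi^{-1}(1-\cos2\theta)\,d\theta$ on $[0,\pi]$. Moreover,
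$\log|1-v_je^{2i\theta}|^2=-2\sum_{l\geq1}l^{-1}v_j^l\cos2l\theta$.
Therefore
\begin{equation}\label{pot}
\int\log f_j(x,t)\,\gamma(dt)=2\log\frac{\xi_j+y}2+v_j .
\end{equation}
Put $\rho_*=-a-y$, so that $\xi_j+y=\rho_j-\rho_*$ and
$v_j=1+2y/(\rho_*-\rho_j)$. Summing \eqref{pot} over $j$ gives
$$6m\int\log(x-\lambda)\,\nu_H(d\lambda)
=2\log\frac{F(x,\rho_*)}{2^m}+m
+2y\,\frac{\partial_\rho F(x,\rho_*)}{F(x,\rho_*)} .$$
Now $q(x,\rho_*)=0$, so $q^2H$ and its $\rho$-derivative both vanish
at $(x,\rho_*)$. The right-hand side is thus independent of $H$.
Differentiating in $x$ shows that $\nu_H$ is independent of $H$.

Finally, $p_H$ is even in $t$, so two of our pairs satisfy
\eqref{sym} only if they have the same polynomial $p_H$. For large
$x$, the roots of $p_H$ as a polynomial in $t^2$ are the $m$ numbers
$4\xi_j^2/(\xi_j^2-y^2)$. They determine the $\xi_j$, hence $F$, and
hence $H$. They also show that there are $m$ positive and $m$
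negative branches, which gives the inertia of $\mB_H$ by Lemma
\ref{branch}(i).
\end{proof}

\section{Proof of Theorem \ref{alg}}

Let $\mathcal G$ be the set of all branches of pairs with $\mB$
positive definite. We shall attach to each $f\in\K$ a size
$\kappa(f)$, depending only on its real branch points, for which
different branches give terms of different sizes in \eqref{cauchy}.
Attaching an invariant to a finite set that is preserved by a
correspondence is a known device; compare \cite{Krish}.

Call a finite extension $E\subset\K$ of $\C(x)$ \emph{regular} if $x$
is unramified over $\hR$ on $R_E$. Subextensions, conjugates and
composita of regular extensions are regular. Their union $\F$ is thus
a Galois extension of $\C(x)$, and $\mathcal G\subset\F$ by Lemma
\ref{branch}. If $E$ is regular, then $x^{-1}(\R)\subset R_E$ is a
disjoint union of oriented arcs, each mapped bijectively onto $\R$.
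We call them \emph{lines}. Let $o\in R_E$ be the point at which the
elements of $E$ have their given expansions as $x\to+\infty$.

Consider the germs at $+\infty$ of the functions $|\varphi|$, where
$\varphi$ is a convergent power series in $1/x$ without constant
term. Since $|\varphi|^2$ is a real power series, these germs are
totally ordered by eventual domination. Each nonzero one is
eventually strictly decreasing.

\begin{lem}\label{size}
There is a map $\kappa$ from $\K$ to this ordered set such that
\begin{enumerate}
\item $\kappa(f_1+f_2)\leq\max\{\kappa(f_1),\kappa(f_2)\}$ and
$\kappa(0)=0$;
\item $\kappa(hf)=\kappa(f)$ for every nonzero $h\in\F$;
\item $\kappa(f\circ g)=\kappa(f)\circ g$ for every
$g\in\mathcal G$;
\item $\kappa(G_\omega)\neq0$ whenever $\omega$ has compact, infinite
support and $G_\omega$ is algebraic.
\end{enumerate}
\end{lem}

\begin{proof}
We first attach a series $\varphi_M$ to each finite extension
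$M=\F(f)$ of $\F$. Choose a regular $E$ that contains the
coefficients of the minimal polynomial of $f$ over $\F$. Mark those
points on the lines of $R_E$ over which $R_{E(f)}\to R_E$ ramifies.
Form the divisor
$$D=\sum\big([\text{first marked point}]-[\text{last marked point}]\big),$$
summed over the lines that carry a mark. It has degree zero, and $o$
is not in its support. So there is a unique real function $U$ on
$R_E$, harmonic off the support of $D$, such that $U(o)=0$ and
$U-D(P)\log|w|$ is harmonic near each point $P$, where $w$ is a
coordinate centered at $P$. Near $o$ write $U=\Re\varphi_M$, with
$\varphi_M$ holomorphic in $1/x$ and zero at $o$. Then
\begin{equation}\label{two}
\varphi_M\neq0\iff D\neq0\iff\text{some line carries at least two
marks.}
\end{equation}

If $E\subset E'$ are regular, then $R_{E'}\to R_E$ is unramified over
the lines and maps each line bijectively onto a line, preserving
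orientation. A point is unmarked exactly when all roots of the
minimal polynomial are single-valued near it. Hence the marks, $D$
and $U$ all pull back from $R_E$ to $R_{E'}$. Two generators of $M$
give the same field $E(f)$ once $E$ is large enough. So $\varphi_M$
depends only on $M$.

Let $g\in\mathcal G$. The map $g^*f=f\circ g$ is an automorphism of
$\K$ that sends $x$ to $g$. An element $f$ lies in $\F$ if and only
if $x$ is unramified over $\hR$ on $R_{\C(x,g,f)}$. By Lemma
\ref{branch}(ii), it lies in $g^*\F$ if and only if $g$ is unramified
over $\hR$ on the same surface. These conditions are equivalent by
Lemma \ref{branch}(iii), so $g^*\F=\F$.

Take $E$ so large that $x\in g^*E$. On $R_{g^*E}$ the functions $x$
and $g$ have the same poles, because $g$ is integral. By Lemma
\ref{branch}(iii) they define the same oriented lines. Thus the
isomorphism $R_{g^*E}\to R_E$ induced by $g^*$ preserves the oriented
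lines. It also preserves $o$. It follows that
\begin{equation}\label{equi}
\varphi_{g^*M}=\varphi_M\circ g .
\end{equation}

Now let $N=\mathrm{Gal}(\K/\F)$. For $f\neq0$, let $V_f$ be the
complex span of the finite orbit $Nf$. It is a representation of a
finite quotient of $N$. Define $\kappa(0)=0$ and
$$\kappa(f)=\max\big\{|\varphi_{\F(V)}|:\ V\subset V_f
\text{ an irreducible subrepresentation}\big\}.$$
The field $\F(V)$ is the fixed field of the kernel of $V$. It depends
only on the isomorphism class of $V$, so the maximum is over a finite
set. Property (i) holds because
$V_{f_1+f_2}\subset V_{f_1}+V_{f_2}$. Property (ii) holds because
$V_{hf}\cong V_f$. Since $g^*$ normalizes $N$, it carries the
irreducible subrepresentations of $V_f$ to those of $V_{f\circ g}$.
With \eqref{equi} this gives (iii).

For (iv), write $G=G_\omega$. Let $L$ be the Galois closure of
$\C(x,G)$ over $\C(x)$, and let $E=L\cap\F$. Restriction maps $N$
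onto $\mathrm{Gal}(L/E)$. Let $a_1,\dots,a_s$ be the finite real
branch values of $x$ on $R_L$, and let $\Sigma$ be a horizontal strip
about $\R$ that contains no other branch value. Choose simple loops
about the $a_i$, based at a large real point, that generate the
fundamental group of $\Sigma\setminus\{a_1,\dots,a_s\}$. Arrange that
their product is homotopic to a loop around an interval containing
all the $a_i$ and the support of $\omega$. Continuation along these
loops gives automorphisms $\sigma_1,\dots,\sigma_s$ of $L$. They fix
$E$, since $E$ is regular. Their product fixes $G$, since $G$ is
single-valued off the support of $\omega$.

If every $\sigma_i$ fixed $G$, then $G$ would extend meromorphically
to $\Sigma$, and hence to the sphere. It would be rational, and
$\omega$ would have finite support. So some $\sigma_i$ moves $G$.
Decompose $V_G$ as a direct sum of irreducible representations. In
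some summand $V$, this $\sigma_i$ moves the component of $G$, while
the product of all the $\sigma_i$ fixes that component. Hence at
least two of the $\sigma_i$ act nontrivially on $V$.

The extensions $E(V)/E$ and $\F(V)/\F$ have the same Galois group, so
$E$ may be used to compute $\varphi_{\F(V)}$. Let $\ell$ be the line
of $R_E$ that ends at $o$ as $x\to+\infty$. Since $R_E$ is unramified
over the simply connected strip $\Sigma$, each $\sigma_i$ is a local
monodromy of $L/E$ at the point of $\ell$ where $x=a_i$. That point
is marked if $\sigma_i$ acts nontrivially on $V$. So $\ell$ carries
at least two marks, and (iv) follows from \eqref{two}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{alg}}]
Suppose that $\omega$ has infinite support, and take two pairs with
$\mB,\tB>0$ and the same measure \eqref{nu}. For both of them $c$ is
constant. Subtract the two formulas \eqref{cauchy} and collect equal
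branches. This gives
$$\sum_g m_g\,g'\,(G_\omega\circ g)=0,$$
where $g$ runs over a finite subset of $\mathcal G$ and $m_g$ is the
difference of its normalized multiplicities in the two pairs.

Distinct real Laurent series are strictly ordered for large $x$. If
some $m_g$ is nonzero, let $g_0$ be the least such $g$. By Lemma
\ref{size}(ii) and (iii), each nonzero term has size
$\kappa(G_\omega)\circ g$. By (iv), $\kappa(G_\omega)$ is eventually
positive and strictly decreasing. So the term of $g_0$ has nonzero
size, strictly larger than that of every other term. This contradicts
(i). Hence all $m_g$ vanish, and $\frac1n\partial_x\log p(x,t)$ is
the same for both pairs. This is statement (ii) of the theorem.

Conversely, let $\omega$ have support $\{s_1,\dots,s_l\}$. For
$J\subset\{1,\dots,l\}$ put
$$\lambda_J(t)=t+\sum_{i\in J}(t-s_i).$$
Let $\mA+t\mB$ be the diagonal matrix of the $\lambda_J(t)$ with
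$|J|$ even, and $\tA+t\tB$ that of the $\lambda_J(t)$ with $|J|$ odd.
Then $\mB,\tB>0$. Adding or removing $i$ matches the two spectra at
$t=s_i$, so $\nu^\omega_{\mA,\mB}=\nu^\omega_{\tA,\tB}$. For large
$t$, however, $t$ is an eigenvalue of the first matrix only.
\end{proof}

\section{Applications}\label{appl}

\subsection{The converse of the SS-Law}
For commuting blocks, $\nu_{\mA,\mB}$ is a finite mixture of
semicircle laws \cite[Theorem 4]{Girko},
\cite[Proposition 4]{Oraby}. This property characterizes
commutativity, with no assumption on the inertia of $\mB$.

\begin{prop}\label{SS}
Let $(\mA,\mB)$ be any pair. If $\nu_{\mA,\mB}$ is a finite convex
combination $\sum_iw_i\gamma_{\alpha_i,\beta_i^2}$, where $\beta_i=0$
is allowed, then $\mA\mB=\mB\mA$.
\end{prop}

\begin{proof}
The law $\gamma_{\alpha_i,\beta_i^2}$ is the measure of the pair
$(\alpha_i,\beta_i)$ of order one. Apply \eqref{split} and
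\eqref{rank} to $(\mA,\mB)$ and to each of these pairs. By linearity
of the average over conjugates,
\begin{equation}\label{ss}
1-\frac rn=\sum_{\beta_i=0}w_i,\qquad
\frac1n\sum_{j=1}^r\eta_{g_j}
=\sum_{\beta_i\neq0}w_i\,\eta_{(x-\alpha_i)/\beta_i}.
\end{equation}
The first sum is the total mass of the atoms of $\nu_{\mA,\mB}$. Let
$\lambda_1(t),\dots,\lambda_n(t)$ be the analytic eigenvalues of
$\mA+t\mB$. The image of $\gamma$ under a non-constant $\lambda_j$
has no atoms, so exactly $n-r$ of the $\lambda_j$ are constant. Thus
$p$ is divisible by a polynomial in $x$ alone, of degree $n-r$. This
polynomial divides $c$, so it equals $c$ up to a constant. Hence
$p/c$ is a polynomial that is monic in $t$, and all the $g_j$ are
integral.

Lemma \ref{indep}(i) and \eqref{ss} now show that every $g_j$ has the
form $\pm(x-\alpha_i)/\beta_i$. So $p$ is a product of linear
factors, and the eigenvalues of $\mA+t\mB$ are affine functions of
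$t$. By a theorem of Motzkin and Taussky \cite{MT}, Hermitian
matrices with this property commute.
\end{proof}

\subsection{Other choices of $\mW_k$}
Theorem \ref{alg} applies when $\mW_k$ is a Wishart matrix, because
the Cauchy transform of the Marchenko--Pastur law satisfies a
quadratic equation. It applies to the sum of independent Gaussian and
Wishart matrices treated in \cite[Proposition 3]{Oraby}, where the
equation is cubic. Many more ensembles with algebraic Cauchy
transforms are given in \cite{RE}.

If $\mW_k$ is the adjacency matrix of a path, then $\bB_{n,k}$ is a
truncation of the block Jacobi operator
$$(J\psi)_i=\mB\psi_{i-1}+\mA\psi_i+\mB\psi_{i+1},
\qquad\psi\in\ell^2(\mathbb Z;\C^n).$$
In this case $\omega$ is the arcsine law on $[-2,2]$, and
$\nu^\omega_{\mA,\mB}$ is the density of states of $J$.

\begin{prop}
Theorems \ref{main} and \ref{counter} remain true when
$\nu_{\mA,\mB}$ is replaced by the density of states of $J$.
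\end{prop}

\begin{proof}
Here $G_\omega(z)=(z^2-4)^{-1/2}$. Put $\eta_g=g'/\sqrt{g^2-4}$. The
proof of Lemma \ref{indep} is unchanged, except that $u'\sqrt u$ in
\eqref{last} becomes $u'/\sqrt u$. Formula \eqref{cauchy} now reads
$T+\frac1n\sum_j\eta_{g_j}$ with $T=c'/(nc)$. So \eqref{rank} still
holds, and the proof of Theorem \ref{main} applies. In the proof of
Theorem \ref{counter}, the term $v_j$ disappears from \eqref{pot}.
The potential then depends only on $F(x,\rho_*)$, which is
independent of $H$.
\end{proof}

\subsection{A comment on blocks of growing order}
Uniqueness does not survive the second limit $n\to\infty$ taken in
\cite[Theorem 1]{Oraby}, even for commuting blocks with $\mB>0$. Let
$\mathbf D_n$ be uniformly bounded real diagonal matrices with
$\mu_{\mathbf D_n}\to\gamma$. The pairs $(2\mathbf D_n,\mI_n)$ and
$(\mathbf D_n,2\mI_n)$ both lead to the classical convolution
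$\gamma_{0,1}*\gamma_{0,4}$, although their first blocks have
different limiting spectra.

\end{document}
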